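# FedLadder: Matching the Best Unknown Participant on Non-IID Data via Varying Numbers of Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning on non-iid data, a few participants may resemble the whole population while most do not, and the server is not told which ones. FedGSNR responds by scoring participants through gradient alignment and adjusting their numbers of local updates. We determine how much these two controls can achieve with drift-corrected local training and one broadcast model per round. Let the objective be $\mu$-strongly convex with condition number $\kappa$, and let one unknown participant out of $K$ have Hessian dissimilarity $\delta$. If the server may use $m$ different lengths of local training, the optimal number of rounds is, up to logarithmic factors,

$$\sqrt{\delta/\mu}+\min\{K,\ \kappa^{1/(3m+2)}\}.$$

A single length therefore leaves an overhead of $\min\{K,\kappa^{1/5}\}$, while logarithmically many lengths match a server that knows the best participant in advance. Our algorithm, FedLadder, is deterministic and tolerates arbitrary local models from all other participants. The lower bound covers randomized servers. For deterministic servers, a polynomial overhead remains for every fixed $m$ even with honest, equally weighted quadratic participants.

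## 1 Introduction

Federated learning (McMahan et al., 2017) saves communication by letting participants take many local steps between aggregations. A participant whose loss has nearly the same curvature as the global loss can train for a long time and still move in the right direction. Existing rates exploit this when the participants are similar on average, or when a similar participant is designated beforehand.

The FedGSNR paper studies a third situation. In its NonBalance and Pareto experiments, a minority holds representative data and the server must discover this during training. The paper splits each local gradient into signal and noise, uses their ratio as a contribution score, and assigns local updates accordingly. It reports constant-factor speedups, but its convergence bound does not improve when a representative participant is present. This leaves two questions. Can training be as fast as the best participant allows, without knowing who that is? And is it necessary to vary the number of local updates?

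The difficulty is verification. Participants return $K$ models, but a round evaluates the global gradient at only one. Testing the models in turn costs $K$ rounds. Testing their average says little, because in an ill-conditioned problem a gradient can be almost orthogonal to the direction of the solution.

We use short local training to check long local training. When aggregation fails at one length, the server computes the correct update using the next shorter length. It then reweights the participants by their alignment with the correction. Each length fails only $O(\log K)$ times in the entire run, so the costs of the different lengths add.

Our contributions are as follows:

- We prove that $\tilde O(1+\sqrt{\delta/\mu})$ rounds suffice, where $\delta$ is the dissimilarity of the best unknown participant, or of the best unknown weighting of participants.
- We determine the optimal round complexity for every number $m$ of local training lengths. The exponent of $\kappa$ is $1/5,1/8,1/11,\dots$ for $m=1,2,3,\dots$
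- We prove that deterministic servers need many lengths even for ordinary federated least squares.
- We show that identifying the representative participant can take exponentially more rounds than exploiting it.

**Related Work.** Kovalev et al. (2022) obtain $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds with a designated similar machine. Jiang et al. (2024) obtain this rate with $\delta$ equal to the root-mean-square dissimilarity of all participants. That average can be as large as the smoothness constant even when one participant is perfectly representative. In our setting, the best bound we can derive from these works and accelerated gradient descent is $\tilde O(\min\{\sqrt\kappa,\ K+\sqrt{\delta/\mu}\})$. Appendix A discusses further work and the origins of our techniques.

## 2 Preliminary

### 2.1 Federated Optimization

We minimize $F$ over a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. The function $F$ is convex and $L$-smooth, and it is $\mu$-strongly convex on $\mathcal X$, with $\kappa=L/\mu\ge2$ and minimizer $x^*$. The goal is a point $\hat x$ with $\|\hat x-x^*\|\le\epsilon D$, where $\epsilon<1$. For randomized methods this is required in mean square.

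Participant $k\in[K]$ holds a convex $L$-smooth function $F_k$. Usually $F=\sum_kp_kF_k$. We only require that the exact global gradient can be collected in one round, so $F$ may also include parties that report gradients but do not train.

The notation $\tilde O$ hides a fixed polynomial in $\log(K\kappa/\epsilon)$.

### 2.2 Local Updates

For a center $c\in\mathcal X$ and a *horizon* $\tau>0$, the ideal centralized update is

$$P_\tau(c)=\arg\min_{x\in\mathcal X}\phi(x),\qquad \phi(x)=F(x)+\frac{\|x-c\|^2}{2\tau}.$$

Given an *anchor* $a\in\mathcal X$, participant $k$ imitates it with the corrected objective of Shamir et al. (2014):

$$\phi_k(x)=F_k(x)+\langle\nabla F(a)-\nabla F_k(a),x\rangle+\frac{\|x-c\|^2}{2\tau}.$$

Let $\bar y_k$ minimize $\phi_k$ on $\mathcal X$, and fix $\theta=1/32$. A participant is *faithful* if its reply $y_k\in\mathcal X$ always satisfies

$$\phi_k(y_k)-\phi_k(\bar y_k)\le\frac{\theta^2}{2\tau}\|a-\bar y_k\|^2. \tag{1}$$

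Projected gradient descent from $a$ achieves (1) in $\lceil(1+L\tau)/\theta^2\rceil$ steps. Choosing a horizon thus amounts to choosing a number of local updates.

In one **round**, the server broadcasts one point $c\in\mathcal X$ and learns $F(c)$, $\nabla F(c)$ and all $\nabla F_k(c)$. It may also name an earlier broadcast point as the anchor, send its global gradient, assign each participant a horizon, and collect the replies. Horizons are chosen adaptively from a *menu* of at most $m$ values. The menu may depend on $K,L,\mu,\delta,D,\epsilon$.

## 3 Accelerate Training with a Ladder of Local Updates

In this section, we bound the error of one local update, show how a short horizon repairs a long one, and then count the repairs. Proofs are in Appendix B.

Between two models, the signal is the change in the global gradient. The noise of participant $k$ is

$$\nu_k(a,x)=\|(\nabla F_k(x)-\nabla F_k(a))-(\nabla F(x)-\nabla F(a))\|.$$

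Throughout, $0\le\delta\le L$.

**Assumption 3.1. (Representative participant)** Some faithful participant $k^*$, unknown to the server, satisfies $\nu_{k^*}(a,x)\le\delta\|x-a\|$ for all $a,x\in\mathcal X$. The others may return arbitrary points of $\mathcal X$.

The signal has norm at least $\mu\|x-a\|$, so this participant has signal to noise ratio at least $\mu/\delta$. We also consider a weaker condition.

**Assumption 3.2. (Representative weighting)** Some unknown probability vector $q$, supported on faithful participants, satisfies $\sum_kq_k\nu_k(a,x)\le\delta\|x-a\|$ for all $a,x\in\mathcal X$.

**Lemma 3.3.** *Let $\tau\delta\le\theta$, $w=P_\tau(c)$ and $\|a-w\|\le r$. Under Assumption 3.2, $\sum_kq_k\|y_k-w\|\le r/8$. Under Assumption 3.1, also $\phi(y_{k^*})-\phi(w)\le r^2/(16\tau)$.*

The next lemma computes a long update from shorter ones. For a horizon ratio $\Lambda$, ordinary acceleration would need about $\Lambda^{1/2}$ short updates. Using the unverified replies reduces the exponent to $1/3$.

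**Lemma 3.4. (Repair)** *Let $\Lambda\ge2$, $\tau\delta\le\theta$, $0<\rho\le D$ and $T=\lceil2^{10}\Lambda^{1/3}\ln(2K)\rceil$. Suppose an oracle maps each $v\in\mathcal X$ to a point of $\mathcal X$ within $\rho/(1408\Lambda T)$ of $P_{\tau/\Lambda}(v)$.*

*Under Assumption 3.1, the server can find a point of $\mathcal X$ within $\rho$ of $P_\tau(c)$ using $O(T\log^2(\Lambda TD/\rho))$ oracle calls and $O(\log(\Lambda D/\rho))$ further rounds at horizon $\tau$. If $\Lambda=2$, no assumption on the participants is needed.*

FedLadder uses the horizons $\tau_i=\Lambda^{i-m}\tau_m$, chosen so that

$$\tau_m\le1/\max\{32\delta,\mu\},\qquad \tau_0\le1/L. \tag{2}$$

Level $0$ uses only global gradients, so the menu is $\{\tau_1,\dots,\tau_m\}$. Set $I=\lceil4/\sqrt{\mu\tau_m}\rceil$ and define the accuracies

$$\xi_m=\epsilon^2D/I^3,\qquad \xi_{i-1}=\xi_i/(2^{18}\kappa\Lambda T).$$

Write $r_j=2^{-j}D$. For the current center and horizon, let $\Gamma(x)=\Pi_{\mathcal X}\big(x-\nabla\phi(x)/(L+1/\tau)\big)$, where $\Pi_{\mathcal X}$ is the projection. Each level keeps weights $\pi^i$, which start uniform and are **never reset**.

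---

**Algorithm 1** $\mathrm{Update}(i,c)$

---

1. If $i=0$, apply $\Gamma$ to $c$ a total of $\lceil\log_2(D/\xi_0)\rceil$ times and return the result.
2. Set $a_0=c$, and let $J$ be the least integer with $r_J\le\xi_i/(8\kappa)$.
3. For $j=0,\dots,J-1$:
   - **Participants:** return $y_k$ for center $c$, anchor $a_j$ and horizon $\tau_i$.
   - **Server:** project $y_k$ onto the ball $B(a_j,r_j)$ to get $\tilde y_{j,k}$, and set $a_{j+1}=\sum_k\pi^i_k\tilde y_{j,k}$.
4. **Test:** if $\|a_J-\Gamma(a_J)\|\le4r_J$, return $a_J$.
5. **Repair:** compute $\hat w$ by Lemma 3.4 with $\rho=r_J/8$ and oracle $\mathrm{Update}(i-1,\cdot)$.
6. **Score:** take the first $j$ with $\|a_{j+1}-\hat w\|>r_{j+1}$. Let $u$ be the unit vector from $a_{j+1}$ toward $\hat w$. Update
$$\pi^i_k\ \propto\ \pi^i_k\exp\big(\langle u,\tilde y_{j,k}-a_{j+1}\rangle/(4r_j)\big),$$
and return $\hat w$.

---

**Lemma 3.5.** *Suppose Assumption 3.1 holds, or Assumption 3.2 holds and $\Lambda=2$. Every call $\mathrm{Update}(i,c)$ returns a point of $\mathcal X$ within $\xi_i$ of $P_{\tau_i}(c)$. Over any sequence of calls, the test fails at most $32\ln K$ times at each level.*

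FedLadder runs the accelerated proximal point method of Appendix B.4 with $\mathrm{Update}(m,\cdot)$ as its proximal step.

**Theorem 3.6.** *Under Assumption 3.1, for every $1\le m\le\lceil\log_2\kappa\rceil$, a deterministic server with at most $m$ horizons reaches accuracy $\epsilon$ in*

$$\tilde O\Big(\sqrt{\delta/\mu}+\min\{K,\ \kappa^{1/(3m+2)}\}\Big)$$

*rounds.*

**Corollary 3.7.** *Under Assumption 3.2, FedLadder with $\Lambda=2$ and $m=\lceil\log_2\kappa\rceil$ reaches accuracy $\epsilon$ in $\tilde O(1+\sqrt{\delta/\mu})$ rounds.*

**Remark 3.8.** A point mass $q$ gives the rate of Kovalev et al. (2022), and uniform $q$ gives the rate of Jiang et al. (2024), both up to logarithms. Corollary 3.7 competes with every $q$ without knowing it.

## 4 Bound the Rounds by the Number of Horizons

In this section, we show that Theorem 3.6 is optimal for the protocol of Section 2.2. The server may use unlimited memory and computation. We assume $\epsilon\le1/(20\sqrt\kappa)$ and write $c_0>0$ for a universal constant. Proofs are in Appendix C.

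**Theorem 4.1.** *Fix a menu of $m\ge1$ horizons. Suppose a possibly randomized server reaches accuracy $\epsilon$ in $R$ rounds on all instances satisfying Assumption 3.1, in every dimension. Then*

$$R+1\ge c_0\Big(\sqrt{\delta/\mu}+\min\{K,\ \kappa^{1/(3m+2)}\}\Big).$$

*For deterministic servers, this holds even if all participants are faithful.*

These hard instances use either unfaithful replies or an objective that is not the participants' average. The next theorem removes both features, at the cost of a smaller exponent.

**Theorem 4.2.** *Fix a menu of $m$ horizons with largest element $\tau_{\max}$, and let $K\ge\kappa\max\{\kappa,L\tau_{\max}\}$. Every deterministic server needs*

$$R+1\ge(c_0/m)\,\kappa^{1/(16m+16)}$$

*in the worst case, even if all participants are faithful, all $F_k$ are convex quadratics, $F=\frac1K\sum_kF_k$, and Assumption 3.1 holds with $\delta=\mu$.*

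In either setting, a round count polylogarithmic in $\kappa$ requires $m=\Omega(\log\kappa/\log\log\kappa)$.

**Contribution evaluation.** FedLadder succeeds without necessarily identifying $k^*$. On the ball of radius $2$ in $\mathbb R^K$, take

$$F_k(x)=\tfrac\mu2\|x\|^2+\tfrac L4(x_k-3/2)_+^2,$$

and let $F=F_{k^*}$ with $k^*$ uniform. Every other participant has dissimilarity at least $L/2$. The caps $\{x_k>3/2\}$ are disjoint, so a round tests only one index, even if the server knows all the $F_k$. It therefore names $k^*$ with probability at most $(R+1)/K$. Identification takes $\Omega(K)$ rounds, whereas training takes polylogarithmically many.

## 5 Comparison

Table 1 summarizes the case of one highly representative participant among many.

Table 1: Rounds up to logarithmic factors, for $\delta\le\mu$ and $K\ge\sqrt\kappa$.

| Method | Rounds |
|---|---|
| Accelerated gradient descent | $\kappa^{1/2}$ |
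| Guarantee from averaged similarity | up to $\kappa^{1/2}$ |
| Trying participants in turn | $K$ |
| One horizon (optimal) | $\kappa^{1/5}$ |
| Two horizons (optimal) | $\kappa^{1/8}$ |
| $\lceil\log_2\kappa\rceil$ horizons | $1$ |

## 6 Conclusion

Alignment scores and varying numbers of local updates let a server match its best unknown participant up to logarithmic factors, and each added horizon improves the exponent by a precisely known amount. Our results concern convex objectives, exact gradients, full participation and corrected local steps. They do not analyze the original FedGSNR rule, and we have not optimized constants or logarithms. We leave open the exact exponent in the setting of Theorem 4.2, including its randomized version.

## References

- *FedGSNR: Accelerating Federated Learning on Non-IID Data via Maximum Gradient Signal to Noise Ratio.*
- Allen-Zhu, Orecchia (2017). Linear coupling. ITCS.
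- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Canetti, Riva, Rothblum (2011). Practical delegation of computation using multiple servers. CCS.
- Güler (1992). New proximal point algorithms for convex minimization. SIAM J. Optim.
- Gupta, Li (2026). When is a better LLM worth paying for? arXiv:2610.21139.
- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. J. Complexity.
- Impagliazzo, Wigderson (2001). Randomness vs time. JCSS.
- Jambulapati et al. (2023). Structured semidefinite programming for recovering structured preconditioners. NeurIPS.
- Jiang, Rodomanov, Stich (2024). Stabilized proximal-point methods for federated optimization. NeurIPS.
- Kovalev et al. (2022). Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS.
- Littlestone, Warmuth (1994). The weighted majority algorithm. Inf. Comput.
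- Loginov et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Pasechnyuk-Vilensky, Takáč (2026). Heterogeneous-horizon exact-weight local SGD. arXiv:2604.24463.
- Reddi et al. (2016). AIDE: Fast and communication efficient distributed optimization.
- Shamir, Srebro, Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. ICML.
- Tovmasyan et al. (2026). SCAFFOLD under Hessian similarity. arXiv:2610.35663.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. NeurIPS.
- Wu, Wang (2021). Fast-convergent federated learning with adaptive weighting. IEEE TCCN.

## A Related Work

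**Similarity and weighting.** The $\sqrt{\delta/\mu}$ barrier is due to Arjevani & Shamir (2015). Tovmasyan et al. (2026) give sharp SCAFFOLD rates under averaged similarity. Wu & Wang (2021) weight updates by alignment, and Pasechnyuk-Vilensky & Takáč (2026) optimize weights for unequal horizons. Gupta & Li (2026) check cheap oracles with a trusted projected-gradient certificate, as our test does.

**Upper-bound techniques.** The score update follows the multiplicative weights method of Littlestone & Warmuth (1994). The outer loop follows Güler (1992) and Reddi et al. (2016). The repair couples a gradient step with an elimination step, in the spirit of Allen-Zhu & Orecchia (2017). Jambulapati et al. (2023) learn preconditioners along a path of regularized linear systems. Generating training labels from easier instances appears in Impagliazzo & Wigderson (2001), and relying on one unknown honest worker appears in Canetti et al. (2011).

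**Lower-bound techniques.** Maxima of shifted affine functions and their local smoothing come from Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015). Random offsets that retain their conditional law also appear in Loginov et al. (2026). Dividing hidden quadratic terms between two parties follows Arjevani & Shamir (2015) and Woodworth & Srebro (2016).

## B Proofs of Lemmas and Theorem

### B.1 Proof of Lemma 3.3

*Proof.* Strong convexity and the optimality conditions for $\bar y_k$ and $w$ give

$$\tfrac1\tau\|w-\bar y_k\|^2\le\langle\nabla\phi_k(w)-\nabla\phi(w),w-\bar y_k\rangle.$$

Hence $\|\bar y_k-w\|\le\tau\nu_k(a,w)$. By (1), $\|y_k-\bar y_k\|\le\theta\|a-\bar y_k\|$. Therefore

$$\|y_k-w\|\le\theta r+(1+\theta)\tau\nu_k(a,w).$$

Averaging with $q$ gives at most $(2\theta+\theta^2)r\le r/8$.

For $k=k^*$, the same estimates give $\|\bar y_k-a\|\le(1+\theta)r$ and $\|y_k-a\|\le(1+\theta)^2r$. The function $e=\phi-\phi_k$ has $\|\nabla e(x)\|=\nu_k(a,x)$, so $|e(x)-e(a)|\le\frac\delta2\|x-a\|^2$ on $\mathcal X$. Thus

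$$\phi(y_k)-\phi(w)\le\phi_k(y_k)-\phi_k(\bar y_k)+e(y_k)-e(w)\le\frac{r^2}{2\tau}\big[\theta^2(1+\theta)^2+\theta(1+\theta)^4+\theta\big]\le\frac{r^2}{16\tau}.\qquad\square$$

### B.2 Proof of Lemma 3.4

*Proof.* Let $w=P_\tau(c)$ and normalize $\phi(w)=0$. Put $\xi=\rho/(1408\Lambda T)$, $b=(\Lambda-1)/\tau$, and

$$\Psi(v)=\min_{x\in\mathcal X}\big\{\phi(x)+\tfrac b2\|x-v\|^2\big\}.$$

The minimum is attained at $Q(v)=P_{\tau/\Lambda}\big(c/\Lambda+(1-1/\Lambda)v\big)$. For $v\in\mathcal X$, one oracle call gives $Q(v)$ within $\xi$.

If $\Lambda=2$, then $Q$ is a $1/2$-contraction with fixed point $w$. After $j$ inexact iterations the error is at most $2^{-j}D+2\xi$, which proves that case.

In general, $\Psi$ is a Moreau envelope. It is convex and $b$-smooth, with $\nabla\Psi(v)=b(v-Q(v))$, and $\Psi\le\phi$ on $\mathcal X$. Since $\phi(x)\ge\|x-w\|^2/(2\tau)$ on $\mathcal X$ and $b\ge1/\tau$,

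$$\|v-w\|^2/(4\tau)\le\Psi(v)\le\tfrac b2\|v-w\|^2.$$

We work in stages, starting from $x=c$ and $\Delta=bD^2/2$. A stage begins with $\Psi(x)\le\Delta$, so $\|x-w\|\le r:=2\sqrt{\tau\Delta}$. We stop if $r\le\rho$. Otherwise we find a point with $\Psi\le3\Delta/4$ as follows.

Collect replies $y_k$ with center $c$, anchor $x$ and horizon $\tau$. Let $S$ contain the indices with $\|y_k-x\|\le2r$. By Lemma 3.3, $k^*\in S$ and $\Psi(y_{k^*})\le\Delta/4$. Repeat the following $T$ times, stopping early if $S$ becomes empty:

1. Let $z$ be the mean of the $y_k$ with $k\in S$.
2. Choose $v\in[x,z]$ by the line search below.
3. Let $x^+$ be the oracle's estimate of $Q(v)$, and set $g=b(v-x^+)$.
4. Delete from $S$ every $k$ with $\langle g,z-y_k\rangle<\Delta/8$. Replace $x$ by $x^+$.

**Line search.** We maintain $\Psi(x)\le2\Delta$, which gives $\|z-x\|\le3r+\sqrt2r\le5r$. If $z=x$, take $v=x$. Otherwise, the derivative of $\Psi$ along the segment is $b$-Lipschitz, and the oracle estimates it within $b\xi$. Bisect on the sign of this estimate, at least once, until the bracket is shorter than $\xi$. If the bracket contains an endpoint of the segment, let $v$ be that endpoint. Otherwise take any point in the bracket.

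The derivative at $v$ is at most $2b\xi$ unless $v=x$, and at least $-2b\xi$ unless $v=z$. Hence

$$\langle\nabla\Psi(v),v-x\rangle\le10b\xi r,\qquad \langle\nabla\Psi(v),v-z\rangle\le10b\xi r. \tag{3}$$

**Descent.** Put $\omega=11b\xi r$. Since $\rho<r$, we have $\omega\le\Delta/(32T)$. Smoothness, the bound $\|g-\nabla\Psi(v)\|\le b\xi$, and (3) give

$$\Psi(x^+)\le\Psi(v)-\frac{\|\nabla\Psi(v)\|^2}{2b}+\frac{b\xi^2}2\le\Psi(v)-\frac{\|g\|^2}{4b}+b\xi^2\le\Psi(x)-\frac{\|g\|^2}{4b}+\omega.$$

This preserves $\Psi(x)\le2\Delta$ and shows that $\sum\|g\|^2\le8b\Delta$ over the stage. If some iteration has $\Psi(v)\le\Delta/2$, the final point has $\Psi\le\Delta/2+T\omega\le3\Delta/4$, as required.

**Elimination.** Suppose instead that $\Psi(v)>\Delta/2$ throughout. Convexity, (3) and $\|z-y_{k^*}\|\le4r$ give

$$\langle g,z-y_{k^*}\rangle\ge\Delta/4-14b\xi r\ge\Delta/8.$$

Thus $k^*$ is never deleted, and all $T$ iterations occur.

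The numbers $\langle g,z-y_k\rangle$, $k\in S$, sum to zero and are at least $-4r\|g\|$. The survivors $S^+$ therefore satisfy

$$|S|/|S^+|\ge1+\Delta/(32r\|g\|).$$

At least $T/2$ iterations have $\|g\|\le4\sqrt{b\Delta/T}$. In each of them, this ratio is at least $1+\sqrt{T/\Lambda}/256\ge1+\Lambda^{-1/3}/256$. Hence $\ln K\ge T\Lambda^{-1/3}/1024\ge\ln(2K)$, a contradiction.

There are $O(\log(\Lambda D/\rho))$ stages. Each uses two rounds and $O(T\log(D/\xi))$ oracle calls. $\square$

### B.3 Proof of Lemma 3.5

*Proof.* Let $w=P_{\tau_i}(c)$. The map $\Gamma$ fixes $w$ and contracts by the factor $1-1/(1+L\tau_i)$. This proves the claim at level $0$. Since $L\tau_i\le\kappa$, it also gives

$$\|x-w\|/(2\kappa)\le\|x-\Gamma(x)\|\le2\|x-w\|. \tag{4}$$

We use induction on $i$. All the points $a_j$ lie in $\mathcal X$ by convexity. If the test passes, (4) gives $\|a_J-w\|\le8\kappa r_J\le\xi_i$.

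Suppose it fails, so that $\|a_J-w\|>2r_J$. We have $r_J/8\ge\xi_i/(128\kappa)$ and $128\cdot1408<2^{18}$, so level $i-1$ is accurate enough for Lemma 3.4. Hence $\|\hat w-w\|\le r_J/8\le\xi_i$.

Now $\|a_0-\hat w\|\le r_0$ and $\|a_J-\hat w\|>r_J$. The index $j$ in step 6 therefore exists, and

$$\|a_j-\hat w\|\le r_j,\qquad\|a_{j+1}-\hat w\|>r_j/2,\qquad\|\hat w-w\|\le r_j/16.$$

Projection onto $B(a_j,r_j)$ does not increase distances to $\hat w$. Lemma 3.3 with $r=17r_j/16$ gives

$$\sum_kq_k\|\tilde y_{j,k}-\hat w\|\le\tfrac{17}{128}r_j+\tfrac1{16}r_j<r_j/4.$$

Set $\sigma_k=\langle u,\tilde y_{j,k}-a_{j+1}\rangle/r_j$. These scores lie in an interval of length $2$. They satisfy $\sum_k\pi^i_k\sigma_k=0$ and $\sum_kq_k\sigma_k\ge1/2-1/4$. By Hoeffding's lemma, the update changes $\mathrm{KL}(q\|\pi^i)$ by

$$-\tfrac14\sum_kq_k\sigma_k+\ln\sum_k\pi^i_ke^{\sigma_k/4}\le-\tfrac1{16}+\tfrac1{32}=-\tfrac1{32}.$$

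This divergence starts at no more than $\ln K$ and is never negative. $\square$

### B.4 Proof of Theorem 3.6 and Corollary 3.7

*Proof.* **Outer loop.** Write $\tau=\tau_m$ and $M(v)=\min_{x\in\mathcal X}\{F(x)+\|x-v\|^2/(2\tau)\}$. This function is $1/\tau$-smooth and $\mu/2$-strongly convex, with minimizer $x^*$. Starting from $z_0=x_0\in\mathcal X$, set $\alpha_t=2/(t+2)$ and

$$v_t=(1-\alpha_t)x_t+\alpha_tz_t,\qquad x_{t+1}=\mathrm{Update}(m,v_t),\qquad z_{t+1}=\Pi_{\mathcal X}\big(z_t-(v_t-x_{t+1})/\alpha_t\big).$$

The vector $g_t=(v_t-x_{t+1})/\tau$ is within $\xi_m/\tau$ of $\nabla M(v_t)$. Let $e_t=M(x_t)-M(x^*)$. Apply smoothness at $v_t$ and compare with the point $(1-\alpha_t)x_t+\alpha_tx^*$:

$$\begin{aligned}e_{t+1}&\le(1-\alpha_t)e_t+\alpha_t\langle g_t,z_t-x^*\rangle-\tfrac\tau2\|g_t\|^2+D\xi_m/\tau\\&\le(1-\alpha_t)e_t+\tfrac{\alpha_t^2}{2\tau}\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2\big)+D\xi_m/\tau.\end{aligned}$$

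Dividing by $\alpha_t^2$ and telescoping gives $e_I\le2\|x_0-x^*\|^2/(\tau I^2)+ID\xi_m/\tau$. By strong convexity and the choices of $I$ and $\xi_m$,

$$\|x_I-x^*\|^2\le\tfrac12\|x_0-x^*\|^2+\tfrac14\epsilon^2D^2.$$

Restarting $\lceil\log_2(2/\epsilon^2)\rceil$ times reaches accuracy $\epsilon$.

**Counting rounds.** For the parameters below, every $\log(D/\xi_i)$ is $\tilde O(1)$. A call thus costs $\tilde O(1)$ rounds, excluding its recursive calls. Level $m$ is called $\tilde O(I)$ times. Level $i<m$ is called only by the at most $32\ln K$ repairs at level $i+1$, hence $\tilde O(\Lambda^{1/3})$ times. The total is $\tilde O(I+\Lambda^{1/3})$.

**Parameters.** The choices

$$\tau_m=1/\max\{32\delta,\ \mu\kappa^{2/(3m+2)}\},\qquad\Lambda=\max\{2,\ \kappa^{3/(3m+2)}\}$$

satisfy (2) and give $\tilde O(\sqrt{\delta/\mu}+\kappa^{1/(3m+2)})$. The choices $\tau_m=1/\max\{32\delta,\mu\}$, $\Lambda=2$ and $m=\lceil\log_2\kappa\rceil$ give Corollary 3.7.

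If $K<\kappa^{1/(3m+2)}$, use the single horizon $1/\max\{32\delta,\mu\}$ and put all weight on one participant. Whenever the test fails, discard that participant and repeat the call with another. By Lemma 3.3 and (4), $k^*$ always passes. This costs $\tilde O(\sqrt{\delta/\mu}+K)$ rounds. $\square$

## C Proofs of the Lower Bounds

Rescaling lets us choose $D$ freely. Adjusting $c_0$ covers all cases in which the claimed bound is bounded by a constant.

Clip the menu to $[2/L,1/\mu]$, sort it, and add the endpoints:

$$2/L=t_0\le t_1\le\dots\le t_m\le t_{m+1}=1/\mu.$$

For a gap $s=t_i<t=t_{i+1}$, every horizon is either *short* ($\tau\le s$) or *long* ($\tau\ge t$). Also $1/s\le L/2$ and $\mu\le1/t$.

### C.1 Proof of Theorem 4.1

*Proof.* The consecutive ratios multiply to $\kappa/2$. So either the last ratio is at least $(\kappa/2)^{2/(3m+2)}$, or an earlier one is at least $(\kappa/2)^{3/(3m+2)}$.

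**Step 1: the $\delta$ term and the last gap.** We use Theorem 7 of Woodworth & Srebro (2016) with two components. It implies that a randomized first-order method needs $\Omega(\sqrt{\beta B^2/\varepsilon})$ queries to reach expected error below $\varepsilon$ on all convex $\beta$-smooth functions $f$ on a ball of radius $B$, when the dimension and $\beta B^2/\varepsilon$ are large enough.

Set $F=f+\frac\mu2\|x\|^2$ and $D=2B$. One projected gradient step from the server's output has expected $F$-error at most $L\epsilon^2D^2/2$. Its expected $f$-error is therefore below $\mu B^2$. So whenever a round can be simulated with $O(1)$ queries to $f$, we get $R+1=\Omega(\sqrt{\beta/\mu})$.

- For the $\delta$ term, take $\beta=\min\{\delta,L/2\}$ and $F_k=\frac\mu2\|x\|^2$ for all $k$. Exact replies need no further queries.
- For the last gap, take $\beta=1/t_m$, $F_1=F$ and all other $F_k=0$. All horizons are at most $t_m$ and $F$ is $2\beta$-smooth, so $3/\theta^2$ gradient steps give a faithful reply. Thus $R+1=\Omega(\kappa^{1/(3m+2)})$.

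**Step 2: a construction for an earlier gap.** Let $\mathcal X$ be the ball of radius $2$ in $\mathbb R^N$, where

$$N=\min\{K,\lfloor(t/(6144s))^{1/3}\rfloor\},\qquad\gamma=\frac1{8N^2},\qquad G=\frac\gamma{8s}.$$

It remains to prove $R+1=\Omega(N)$. Note that $G/(24N)\ge4/t$, and in particular $G\ge2\mu$.

For a convex $1$-Lipschitz function $h$, define the $L$-smooth, $\mu$-strongly convex function

$$F^h(x)=\min_{u\in\mathbb R^N}\big\{Gh(u)+\|u-x\|^2/(2s)\big\}+\tfrac\mu2\|x\|^2.$$

Let $e_k$ be the coordinate vectors and $\chi_k(x)=\|x-e_k\|/(24N)$. We need two properties.

*(P1) The value, gradient and short-horizon proximal points of $F^h$ at $c\in\mathcal X$ depend only on $h$ in $B(c,\gamma/2)$.*

Indeed, $\|\nabla F^h\|\le2G$ on $\mathcal X$, so these proximal points are within $2sG=\gamma/4$ of $c$. Moreover, the minimizer $u$ defining $F^h(x)$ is within $sG=\gamma/8$ of $x$.

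*(P2) If $h\ge\chi_k$ and $h(e_k)=0$, then $F^h$ is minimized at $e_k/(1+\mu s)$, and its long-horizon proximal points are*

$$Y_k(c,\tau)=\frac{e_k/s+c/\tau}{1/s+\mu+1/\tau}.$$

Indeed, $\partial(Gh)(e_k)$ contains the ball of radius $4/t$. Hence $\nabla F^h(y)=(y-e_k)/s+\mu y$ whenever $\|y-e_k\|\le4s/t$. Both stated points lie in this neighborhood and in $\mathcal X$, and they satisfy their stationarity equations.

The $N$ possible minimizers are more than $1.4$ apart, whereas $\epsilon D\le0.2$.

For offsets $o_j\ge0$, put

$$\ell(x)=\tfrac1N\Big(1-\sum_jx_j\Big),\qquad H(x)=\max\Big\{\ell(x),\ \max_j(x_j-o_j)\Big\}.$$

Call $j$ *exposed* at $c$ if $c_j-o_j>H(c)-\gamma$. All pieces are $1$-Lipschitz, so on $B(c,\gamma/2)$ the function $H$ is the maximum of $\ell$ and the exposed pieces.

If the mean offset satisfies $\bar o\le1/(2N)$, then on $\mathcal X$,

$$H\ge\tfrac12\Big(\ell+\tfrac1N\sum_j(x_j-o_j)\Big)\ge\frac1{4N}\ge\chi_k+\gamma.$$

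For $S\subseteq[N]\setminus\{k\}$, define

$$h_{k,S}=\max\Big\{\chi_k,\ \ell,\ \max_{j\in S}(x_j-o_j)\Big\}.$$

This function satisfies (P2). If $\bar o\le1/(2N)$ and all indices exposed at $c$ lie in $S$, it equals $H$ on $B(c,\gamma/2)$.

**Step 3: randomized servers.** Draw independent exponential offsets with mean $N\gamma$, and an independent uniform $k^*\in[N]$. Set $F=F_1=\dots=F_K=F^h$ with $h=h_{k^*,[N]\setminus\{k^*\}}$. Participant $k\le N$ returns the exact proximal point at short horizons and $Y_k$ at long ones. The rest return $c$. Participant $k^*$ is faithful and has zero noise.

Fix the server's random seed. Consider a reference run that uses $F^H$ for values, gradients and short replies, and keeps the same long replies. This run is independent of $k^*$. By (P1), it equals the real run if $\bar o\le1/(2N)$ and $k^*$ is never exposed in it.

Reveal the exposed indices and their offsets after each reference round. This information determines the run. Conditionally on it, the unrevealed offsets are independent exponentials with known lower cutoffs.

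At the next center $c$, condition further on which unrevealed index maximizes $c_j-o_j$, and on that maximum. Another unrevealed index is exposed only if its value is within $\gamma$ of the maximum. By memorylessness, this has probability at most $\gamma/(N\gamma)=1/N$. So each round exposes at most two new indices in expectation, and $k^*$ is ever exposed with probability at most $2R/N$.

Markov's inequality gives $\Pr(\bar o>1/(2N))\le1/4$. The reference output is within $0.7$ of at most one possible minimizer. The real error therefore exceeds $0.7$ with probability at least $3/4-(2R+1)/N$. Accuracy $\epsilon$ forces $2R+1>N/4$.

**Step 4: deterministic servers with faithful participants.** We build an ordering $j_1,\dots,j_N$ online. In round $i\le N-2$, let $j_i$ maximize $c_j$ among the indices not yet chosen. Set $o_{j_u}=u\gamma$, so that $\bar o\le1/(2N)$. However the ordering is completed, no $j_u$ with $u>i$ is exposed in round $i$.

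Give participant $j_u$ the function $F^h$ with $h=h_{j_u,\{j_1,\dots,j_{u-1}\}}$. Set $F=F_{j_N}$, and $F_k=0$ for $k>N$.

In round $i$, the functions of $j_1,\dots,j_i$ are fully determined, so they can reply exactly. Every remaining participant $k\le N$ agrees with $F$ near all broadcast points, so its correction vanishes. By (P1) and (P2), its exact replies do not depend on how the ordering is completed. The same holds for all reported values and gradients.

If $R\le N-2$, either of two remaining indices can be placed last. The transcripts are identical, while the minimizers are more than $1.4$ apart. Hence $R\ge N-1$. $\square$

### C.2 Proof of Theorem 4.2

*Proof.* Choose a gap with $t/s\ge(\kappa/2)^{1/(m+1)}$, and put $T=2^{12}m(R+1)$. It suffices to defeat the server when $t/s\ge CT^{16}$ for a large universal constant $C$. Choose $N\in\{T^2+2,T^2+3\}$ with $K-N$ even, so that $N\le\kappa$. Let $\mathcal X$ be the probability simplex in $\mathbb R^N$.

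**Step 1: inserting points.** We maintain subspaces $X_n$ and sets $W_n\subseteq[N]$ of *retired* coordinates, starting from $X_0=\{0\}$ and $W_0=\emptyset$. Write $v_W$ for $v$ with the coordinates outside $W$ set to zero.

Inserting a point already in the current subspace does nothing. To insert $x\notin X_{n-1}$, put $X_n=X_{n-1}+\mathbb Rx$. In a basis matrix of $X_n$, choose $n$ rows with the largest absolute determinant, and add them to $W_{n-1}$ to form $W_n$. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence

$$\|v\|\le N\|v_{W_n}\|\qquad(v\in X_n). \tag{5}$$

Let $z_n$ be a unit vector in $(X_n)_{W_n}$ orthogonal to $(X_{n-1})_{W_n}$. Then $z_n\perp X_{n-1}$, and $z_n\perp e_k$ for $k\notin W_n$. After at most $T$ insertions, at least two coordinates remain unretired.

**Step 2: conditioning.** Fix $v\in X_n$ and let $E^2=\sum_{i\le n}\langle z_i,v\rangle^2$. Let $v_i\in X_i$ and $v_i'\in X_{i-1}$ be least-squares approximations to $v$ on the coordinates $W_i$. Put $\rho_i=\|(v-v_i)_{W_i}\|^2$. Then $v_0=0$, $v_n=v$ and $\rho_n=0$.

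Orthogonality gives $\|(v_i-v_i')_{W_i}\|=|\langle z_i,v\rangle|$ and

$$\rho_{i-1}+\|(v_i'-v_{i-1})_{W_{i-1}}\|^2=\|(v-v_i')_{W_{i-1}}\|^2\le\rho_i+\langle z_i,v\rangle^2.$$

By backward induction, the right side is at most $E^2$. Then (5) gives $\|v_i-v_{i-1}\|\le2NE$, so $\|v\|\le2NTE$.

For $k\notin W_n$, define

$$Q_{n,k}(x)=\sum_{i\le n}\langle z_i,x\rangle^2+\operatorname{dist}^2(x,\ X_n+\mathbb Re_k).$$

This quadratic vanishes at $e_k$. Suppose $\sum_jx_j=1$, and write $x=v+\alpha e_k+u$ with $v\in X_n$ and $\|u\|\le\sqrt{Q_{n,k}(x)}$. For this $v$, we have $E\le(1+\sqrt T)\sqrt{Q_{n,k}(x)}$. Also $|1-\alpha|\le\sqrt N\|v+u\|$. Thus $\|x-e_k\|=O(T^{9/2})\sqrt{Q_{n,k}(x)}$. With $\beta=1/(4(T+1)s)$, we obtain

$$\beta Q_{n,k}(x)\ge\lambda\|x-e_k\|^2,\qquad\lambda=\Omega\big(1/(sT^{10})\big). \tag{6}$$

For large $C$, this gives $\lambda t\ge8N^3/\theta^2$.

**Step 3: the participants.** Participant $k\le N$ holds $F_k=\beta Q_{n,k}$, where $n$ is the last state in which $k$ is unretired. At the end, choose any unretired $k^*$ and let $X$ be the final subspace.

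Each $z_i$ is assigned to one of two groups, $\mathcal A$ or $\mathcal B$. Half of the other $K-N$ participants hold

$$F_{\mathcal A}(x)=2\beta\sum_{z_i\in\mathcal A}\langle z_i,x\rangle^2+\beta\operatorname{dist}^2(x,\ X+\mathbb Re_{k^*}),$$

and half hold the analogous $F_{\mathcal B}$. All these functions are convex, homogeneous, $1/s$-smooth quadratics, and $(F_{\mathcal A}+F_{\mathcal B})/2=F_{k^*}$.

The uniform average $F$ therefore satisfies

$$\|\nabla^2F-\nabla^2F_{k^*}\|\le\eta:=N/(Ks)\le\min\{\mu,\ 1/(2\tau_{\max})\}.$$

The gradients of $F$ and $F_{k^*}$ also differ by at most $\eta$ on $\mathcal X$. By (6), $F$ is $\mu$-strongly convex on $\mathcal X$, and its minimizer is within $\eta/\lambda<0.1$ of $e_{k^*}$.

**Step 4: answering a round.** Every quadratic term introduced later vanishes, with its gradient, at all points already inserted. Values and gradients at those points are therefore determined, and they are common to all unretired $k\le N$. In each round, do the following.

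1. Insert the center.
2. For each short horizon, run $2/\theta^2$ projected gradient steps from the anchor on the unretired participants' local objective. Insert each iterate before evaluating its gradient.
3. For each horizon, minimize group $\mathcal A$'s local objective using its current terms. Insert the minimizer and assign the new $z_i$, if any, to $\mathcal B$. Then repeat with the groups exchanged.

Assign all other $z_i$ to $\mathcal A$. The whole run uses at most $T$ insertions.

The groups' replies remain exact minimizers, because their later terms are nonnegative and vanish there. Retired participants have determined functions and reply exactly. At short horizons, unretired participants return the result of item 2, which is faithful.

At a long horizon, an unretired participant $k$ returns $e_k$. Its correction has norm at most $\eta$, so (6) gives

$$\phi_k(x)-\phi_k(e_k)\ge\lambda\|x-e_k\|^2-(2/\tau)\|x-e_k\|.$$

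Thus $\|\bar y_k-e_k\|\le2/(\lambda\tau)$ and $\phi_k(e_k)-\phi_k(\bar y_k)\le1/(\lambda\tau^2)$. The anchor has been inserted, so (5) gives $\|a-e_k\|\ge\|a_{W_n}\|\ge N^{-3/2}$. Since $\lambda\tau\ge8N^3/\theta^2$, we get $\|a-\bar y_k\|\ge N^{-3/2}/2$, and (1) holds.

The transcript is the same for two different choices of $k^*$. Their minimizers are more than $1$ apart, so the server fails on at least one of them. $\square$
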